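\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ball}{\mathbb{B}}

\title{\LARGE\bf Near-Maximal Safety for Stabilizable Linear Systems with Input Delays Using Logarithmically Many Bits of Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximal controlled invariant set of a linear system with a $\tau$-step input delay can be computed in the dimension of the plant, but the resulting controller stores $\tau$ past inputs. In this paper, we ask how much of this memory is needed. For stabilizable plants with exact state measurements and no inputs pending at start-up, we show that a counter and a number of bits independent of $\tau$ suffice, $O(\log\tau)$ bits in total. The controller works from every initial state from which safety is possible, up to an arbitrarily small fixed relaxation of the constraints. In the second part of the paper, we study the limits of such savings for a scalar plant with pole $a>1$. Close to the optimal state bound, every continuous controller needs $\tau$ real state variables. For state bounds within a constant factor of the optimum, the counter can be dropped if $a$ is a weak Perron number, whereas the total memory must grow with $\tau$ if $a$ is transcendental. For controllers that recover the predicted state exactly and use a fixed set of normalized input levels, the weak Perron condition is necessary and sufficient for bounded memory.
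\end{abstract}

\section{Introduction}

A controller whose commands take effect after a delay has to account for the commands that are still on their way. The classical solution is to predict the state from the current measurement and a buffer of past inputs \cite{artstein}. Liu, Yang and Ozay \cite{lyo} proved that such a prediction loses nothing in robust safety control of linear systems: the maximal controlled invariant set for a delay of $\tau$ steps is obtained from a delay-free auxiliary system of the same dimension as the plant. This removes the delay from the dimension of the offline computation. Online, however, the controller still stores $\tau$ inputs, which takes $\Theta(\tau)$ bits even after quantization. It is natural to ask whether the delay can be removed from the controller too.

The obvious attempt is to store only the prediction and propagate it through the auxiliary system. This requires the latest disturbance, and the measurement shows only the combined effect of that disturbance and an input issued $\tau$ steps earlier. Moreover, for an unstable plant every rounding error in such a recursion grows exponentially.

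Existing safety controllers for delayed systems keep the input history \cite{jankovic,singletary,molnar}, as do the strategies synthesized for finite safety games under delay \cite{chen}. Truncated predictor feedback \cite{zhou} discards the history, but its guarantees for arbitrarily long delays concern plants without exponentially unstable modes. Act-and-wait control \cite{insperger} uses a counter to pause until all pending inputs have arrived. A disturbance may then go unanswered for about $2\tau$ steps, so a pole $a>1$ produces excursions of order $a^{2\tau}$ instead of $a^\tau$. Data-rate results such as \cite{sahai,kostina} limit the bits that are transmitted, not those that are stored. We are not aware of an earlier controller for general plants that has memory sublinear in $\tau$ and nearly retains the maximal set of safe initial states.

We prove the following results.
\begin{itemize}
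\item For every stabilizable plant and every fixed tolerance on the constraints, a constant number of bits and a counter of polynomial period achieve what the buffer achieves when started with no pending inputs. The constants are uniform in the delay and the disturbance set (Section~\ref{sec:main}).
\item For a scalar plant with pole $a>1$ and a nearly optimal state bound, no continuous controller saves even one of the $\tau$ registers, although it may be nonlinear and time-varying (Section~\ref{sec:cont}).
\item For the same plant and state bounds within a constant factor of the optimum, the need for a counter depends on the arithmetic of $a$. Bounded total memory is possible if $a$ is a weak Perron number and impossible if $a$ is transcendental. For exact predictors with fixed normalized input levels, it is possible only for weak Perron numbers (Section~\ref{sec:perron}).
\end{itemize}

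Several tools come from elsewhere. Describing a lattice point by its coset, and decoding it with side information, is lattice binning \cite{zamir}. Reading discrete inputs from the motion of the plant appears in \cite{sahai}. Our relaxation of the constraints is the one in \cite{rungger}. Antipodal arguments are a standard way to bound continuous encodings \cite{devore}. Section~\ref{sec:perron} uses the self-similar tilings that arise from the work of Lind \cite{lind} and Thurston \cite{thurston}, and a regularity argument in the spirit of \cite{kenyon}.

\textbf{Notation:} Minkowski sum and difference are written $\oplus$ and $\ominus$. The norm $\|\cdot\|$ is Euclidean, with closed unit ball $\Ball$. Polytopes are bounded.

\section{Preliminaries and Problem Statement}

\subsection{Prediction and Safe Initial States}
Consider the system
\begin{align}
x(t+1)=Ax(t)+Bu(t-\tau)+Fd(t),\label{eq:sys}
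\end{align}
with $\tau\ge1$, $x(t)\in\R^n$, $u(t)\in\R^m$ and $d(t)\in D$. The constraints are $x(t)\in X$ and $u(t)\in U$. The sets $X$, $U$, $D$ are polytopes with $0\in U$ and $0\in D$. The state is measured exactly and the disturbance is not measured. No input is pending at start-up, that is, $u(t)=0$ for $t<0$.

Let $D_0=\{0\}$ and $D_k=FD\oplus\dots\oplus A^{k-1}FD$. The prediction
\begin{align}
\widehat x(t)=A^\tau x(t)+\sum_{i=1}^{\tau}A^{i-1}Bu(t-i)\label{eq:pred}
\end{align}
satisfies $x(t+\tau)\in\widehat x(t)+D_\tau$ and
\begin{align}
\widehat x(t+1)=A\widehat x(t)+Bu(t)+A^\tau Fd(t).\label{eq:aux}
\end{align}
Let $\widehat C$ be the maximal robust controlled invariant set of \eqref{eq:aux} in $X\ominus D_\tau$. Then $\widehat C\subseteq X$, and there is a feedback $\kappa_0:\widehat C\to U$ that keeps \eqref{eq:aux} in $\widehat C$. By \cite[Theorem~1]{lyo}, the initial states from which some causal controller can satisfy the constraints forever form the set
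\begin{align*}
X_0=\{x\mid A^\tau x\in\widehat C,\ A^kx\in X\ominus D_k\ \ (0\le k<\tau)\}.
\end{align*}

\subsection{Problem Statement}
An \emph{$(N,T)$-controller} has the form
\begin{align*}
z(t)=g_t(z(t-1),x(t)),\qquad u(t)=h_t(z(t)),
\end{align*}
where $z$ takes at most $N$ values, $z(-1)$ is fixed, and $g_t$, $h_t$ depend on $t$ only through $t\bmod T$. Including the counter in the state gives an $(NT,1)$-controller, so its total memory is $\log_2(NT)$ bits. This counts everything that is carried from one step to the next, including the current output. The maps $g_t$ and $h_t$ are designed offline, may depend on $\tau$, and are not counted.

A controller is \emph{$\varepsilon$-maximal} if, for all $x(0)\in X_0$ and all disturbances, $x(t)\in X\oplus\varepsilon\Ball$ and $u(t)\in U\oplus\varepsilon\Ball$ for all $t\ge0$.

\begin{problem}
Given $A$, $B$, $X$, $U$ and $\varepsilon>0$, find $\varepsilon$-maximal controllers whose memory grows sublinearly in $\tau$, uniformly over $F$ and $D$.
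\end{problem}

Uniformity matters because, if the disturbance excites an unstable mode, the disturbance sets that can be tolerated shrink as $\tau$ grows.

\section{Prediction Modulo a Lattice}\label{sec:main}

Our construction starts from the following observation. While the system is safe, $\widehat x(t)$ is bounded. Hence the measurement $x(t)$ already reveals the sum in \eqref{eq:pred} up to a bounded error. If the inputs are chosen so that this sum lies in a lattice, only boundedly many candidates remain, and a residue tells them apart. Residues can be updated without rounding errors.

In this section, $(A,B)$ is stabilizable, and a \emph{constant} depends only on $A,B,X,U,\varepsilon$. We assume $X_0\ne\emptyset$, since otherwise there is nothing to prove.

Choose coordinates in which $A=\mathrm{diag}(A_u,A_c,A_s)$, where the three parts have eigenvalues of modulus greater than, equal to and less than one. Absent parts are ignored. Put $A_+=\mathrm{diag}(A_u,A_c)$, let $\Pi$ be the corresponding coordinate projection, let $B_+=\Pi B$, and let $B_s$ consist of the remaining rows of $B$. By the real Jordan form, we may take $A_+$ block diagonal with blocks $\rho QJ$. Here $\rho\ge1$, the matrix $J$ is integer and unipotent, and $Q$ commutes with $J$ and is either $\pm I$ or a direct sum of equal plane rotations. The change of coordinates only rescales $\varepsilon$.

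\subsection{Tolerance to Errors}

\begin{lemma}\label{lem:robust}
There are a constant $\eta\in(0,\varepsilon/2]$ and a map $\kappa:\R^n\to U\oplus\frac\varepsilon2\Ball$ with the following property. If $x(0)\in X_0$ and
\[
\|\tilde x(t)-\widehat x(t)\|\le\eta,\qquad\|u(t)-\kappa(\tilde x(t))\|\le\eta
\]
for all $t\ge0$, then $x(t),\widehat x(t)\in X\oplus\varepsilon\Ball$ and $u(t)\in U\oplus\varepsilon\Ball$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Take a stabilizing gain $K$, a number $\lambda\in(0,1)$ and a centered ellipsoid $E$ with $(A+BK)E\subseteq\lambda E$. Scale $E$ so that $E\subseteq\varepsilon\Ball$ and $2KE\subseteq\frac\varepsilon2\Ball$. Choose $\mu\in(1,2)$ with $\lambda\mu<1$, and then $\eta\le\varepsilon/2$ with
\[
\eta\Ball\subseteq(\mu-1)E,\qquad \eta A\Ball\oplus\eta B\Ball\subseteq(1-\lambda\mu)E.
\]
For each $\tilde x\in\widehat C\oplus\mu E$, fix a decomposition $\tilde x=x'+e$ with $x'\in\widehat C$ and $e\in\mu E$, and set $\kappa(\tilde x)=\kappa_0(x')+Ke$. Elsewhere set $\kappa=0$.

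If $\widehat x(t)\in\widehat C\oplus E$, then $\tilde x(t)\in\widehat C\oplus\mu E$, and
\begin{align*}
\widehat x(t+1)={}&(Ax'+B\kappa_0(x')+A^\tau Fd)+(A+BK)e\\
&+A(\widehat x-\tilde x)+B(u-\kappa(\tilde x))\in\widehat C\oplus E.
\end{align*}
By induction $\widehat x(t)\in\widehat C\oplus E$ for all $t\ge0$, so $x(t+\tau)\in X\oplus E$. The states $x(0),\dots,x(\tau-1)$ lie in $X$ by the definition of $X_0$.
\end{proof}

\subsection{Nested Lattices}
Let $\bar u$ be the largest norm on $U\oplus\varepsilon\Ball$. Set $T=c\tau^{n+1}$, where $c$ is an even integer chosen below. In each block with $\rho=1$, round the rotation angle to the nearest multiple of $2\pi/T$, so that the $T$-th power of $Q$ becomes the identity. Call the resulting matrix $\tilde A=\mathrm{diag}(A_u,\tilde A_c)$. The rounding changes $Q^i$ by at most $i\pi/T$, and $\|J^i\|=O(i^{n-1})$. Hence a large constant $c$ ensures
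\begin{align}
\sum_{i=0}^{\tau-1}\|\tilde A^i-A_+^i\|\,\|B_+\|\,\bar u\le\eta/2.\label{eq:round}
\end{align}
The pair $(A_+,B_+)$ is controllable. For large $c$, the matrix $[B_+,\tilde AB_+,\dots,\tilde A^{n-1}B_+]$ therefore has a right inverse whose norm is bounded by a constant. If $A_c$ is absent, we take $T=\tau$ and $\tilde A=A_+$ instead.

Let $\delta>0$ be a constant, fixed in Section~\ref{sec:law}. To a block $\rho QJ$ of $\tilde A$ of size $k$, assign the lattices
\begin{align}
\delta\,\rho^j\,2^{-\lfloor j\log_2\rho\rfloor}Q^j\Z^k,\qquad0\le j<T.\label{eq:lattice}
\end{align}
Let $\Lambda_t$ be the product of these lattices over all blocks, for $j=t\bmod T$. Each factor is a rotated cubic lattice with spacing in $[\delta,2\delta)$. Thus distinct points of $\Lambda_t$ are at least $\delta$ apart, and every vector is within $\delta\sqrt n$ of $\Lambda_t$. We use superscripts $u$ and $c$ for the two groups of coordinates. Since $J\Z^k=\Z^k$,
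\begin{equation}
\begin{aligned}
\tilde A_c\Lambda^c_{t-1}&=\Lambda^c_t&&\text{for all }t,\\
A_u\Lambda^u_{t-1}&\subseteq\Lambda^u_t&&\text{for }t\not\equiv0\pmod T.
\end{aligned}\label{eq:nested}
\end{equation}
The nesting may fail once per period. The next lemma handles this with a second residue.

\begin{lemma}\label{lem:label}
Let $p(k)\in\Lambda_k$ satisfy $\|p(k)\|\le C$, with $p(k)=0$ for $k\le0$, and define
\begin{align}
\ell(t)=\sum_{k=t-\tau+1}^{t}\tilde A^{t-k}p(k).\label{eq:ell}
\end{align}
Let $R>0$, let $G=\sum_{i\ge1}\|A_u^{-i}\|$, and let $M$ be an integer with $M\delta>2\max\{R,(C+R)G\}$. There is a label with at most $M^{2n}$ values such that, given $t\bmod T$:
\begin{enumerate}
\item the label at time $t$ is determined by the label at time $t-1$, $p(t)$ and $p(t-\tau)$;
\item $\ell(t)$ is determined by the label at time $t$ and any vector $\bar\ell$ with $\|\bar\ell-\ell(t)\|\le R$.
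\end{enumerate}
\end{lemma}
\begin{proof}
Let $j=t\bmod T$. Write
\[
\ell^u(t)=\alpha(t)+A_u^{j+1}\beta(t),
\]
where $\alpha(t)$ collects the terms of \eqref{eq:ell} with $k\ge t-j$. As $\tau\le T$, all other terms belong to the preceding period. By \eqref{eq:nested},
\[
\ell^c(t)\in\Lambda^c_t,\qquad\alpha(t)\in\Lambda^u_t,\qquad\beta(t)\in\Lambda^u_{T-1}.
\]
The label consists of the integer coordinates of these three vectors in their lattices, reduced modulo $M$.

For the update, we have
\[
\ell^c(t)=\tilde A_c\ell^c(t-1)+p^c(t)-\tilde A_c^\tau p^c(t-\tau).
\]
The pair $(\alpha,\beta)$ is first replaced by $(A_u\alpha+p^u(t),\beta)$ if $j>0$. If $j=0$, the old $\beta$ is zero and the pair is replaced by $(p^u(t),\alpha)$. Then $A_u^\tau p^u(t-\tau)$ is subtracted from $\alpha$ if $j\ge\tau$, and $A_u^{\tau-1-j}p^u(t-\tau)$ is subtracted from $\beta$ otherwise. By \eqref{eq:nested}, all of these operations are given by integer matrices in lattice coordinates. They can therefore be carried out modulo $M$.

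For the decoding, note that distinct lattice points with equal residues are at least $M\delta$ apart. This determines $\ell^c(t)$. Next, $\|A_u^{-j-1}\alpha(t)\|\le CG$, so $\beta(t)$ is within $(C+R)G$ of $A_u^{-j-1}\bar\ell^u$ and is determined. Finally, $\alpha(t)$ is within $R$ of $\bar\ell^u-A_u^{j+1}\beta(t)$ and is determined as well.
\end{proof}

The update uses the oldest term $p(t-\tau)$, which we do not want to store. It will be read from the plant, with the help of the following fact.

\begin{lemma}\label{lem:small}
For each $\gamma>0$ there is $\tau_0$, depending only on $A$, $X$ and $\gamma$, such that $\tau\ge\tau_0$ and $\widehat C\ne\emptyset$ imply $\|\Pi Fd\|<\gamma$ for all $d\in D$.
\end{lemma}
\begin{proof}
A translate of $D_\tau$ lies in $X$. Since $0\in D$, every signed sum $\sum_{i<\tau}\pm A^iFd$ is a difference of two points of $D_\tau$. Projecting, and averaging the squared norm over all signs, gives
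\[
\sum_{i<\tau}\|A_+^i\Pi Fd\|^2\le(\operatorname{diam}X)^2.
\]
For $\xi\ne0$, the sequence $A_+^i\xi$ does not tend to zero. So the continuous functions $\sum_{i<\tau}\|A_+^i\xi\|^2$ increase to infinity at every point of the unit sphere. By compactness they do so uniformly, which proves the claim.
\end{proof}

\subsection{The Control Law}\label{sec:law}
Fix a finite set $U_q\ni0$ that has a point within $\eta/2$ of every point of $U\oplus\frac\varepsilon2\Ball$. We follow each input from $U_q$ by $n$ small corrections that move its effect onto the lattice. For each $b\in B_+U_q$ and each $t\bmod T$, choose $\nu_{t,1}(b),\dots,\nu_{t,n}(b)\in\R^m$ such that
\begin{align}
\tilde A^nb+\sum_{i=1}^n\tilde A^{n-i}B_+\nu_{t,i}(b)\in\Lambda_{t+n+1},\label{eq:packet}
\end{align}
with $\nu_{t,i}(0)=0$. By the bound on the right inverse, a sufficiently small constant $\delta$ allows $\|\nu_{t,i}(b)\|\le\eta/(2n)$. The vectors \eqref{eq:packet} are then bounded by a constant $C$.

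Choose a constant $L\ge1$ with $\sum_{i\ge L}\|A_s^iB_s\|\bar u\le\eta/2$. For $\tau\ge L$ and $t\ge0$, define
\begin{align}
\tilde x(t)=A^\tau x(t)+\begin{bmatrix}\sum_{i=1}^\tau\tilde A^{i-1}B_+u(t-i)\\[2pt]\sum_{i=1}^LA_s^{i-1}B_su(t-i)\end{bmatrix}.\label{eq:est}
\end{align}
Let $q(t)$ be a point of $U_q$ nearest to $\kappa(\tilde x(t))$, with a fixed rule for ties, and let $q(t)=0$ for $t<0$. With $b(t)=B_+q(t)$, the control law is
\begin{align}
u(t)=q(t)+\sum_{i=1}^n\nu_{t-i,i}(b(t-i)).\label{eq:law}
\end{align}
Our main result is that this law can be executed without the buffer that appears in \eqref{eq:est}.

\begin{theorem}\label{thm:main}
Let $(A,B)$ be stabilizable and $\varepsilon>0$. There are $N$ and $c$, depending only on $A,B,X,U,\varepsilon$, such that for all $\tau\ge1$, all $F$ and all polytopes $D\ni0$, system \eqref{eq:sys} has an $\varepsilon$-maximal $(N,T)$-controller with $T=c\tau^{n+1}$. If $A$ has no eigenvalue of modulus one, $T=\tau$ suffices. In particular, the total memory is $O(\log\tau)$ bits.
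\end{theorem}
\begin{proof}
Choose a constant $\gamma>0$ such that distinct points of $B_+U_q$ are at least $4\gamma$ apart. Take $\tau_0\ge L$ as in Lemma~\ref{lem:small}. If $\tau<\tau_0$, store the last $\tau$ inputs and apply a point of $U_q$ nearest to $\kappa(\widehat x(t))$. This takes at most $|U_q|^{\tau_0}$ states and is $\varepsilon$-maximal by Lemma~\ref{lem:robust}.

Now let $\tau\ge\tau_0$. Under \eqref{eq:law}, $\|u(t)-\kappa(\tilde x(t))\|\le\eta$, and hence $\|u(t)\|\le\bar u$. By \eqref{eq:round} and the choice of $L$, we get $\|\tilde x(t)-\widehat x(t)\|\le\eta$. Lemma~\ref{lem:robust} shows that the law is $\varepsilon$-maximal and that $\|\tilde x(t)\|$ is bounded by a constant $R$. It remains to reproduce its trajectories from $X_0$ with a constant number of states.

Let $s(t+1)=\tilde As(t)+B_+u(t)$, with $s(t)=0$ for $t\le0$. Denote by $p(k+n+1)$ the contribution of $q(k)$ and its $n$ corrections to $s(k+n+1)$. By \eqref{eq:packet}, the sequence $p$ satisfies the hypotheses of Lemma~\ref{lem:label}. By superposition,
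\[
s(t)=\sum_{k\le t}\tilde A^{t-k}p(k)+H(t),
\]
where $H(t)$ is the contribution of $q(t-n),\dots,q(t-1)$ and of their corrections issued before time $t$. Thus $H(t)$ is a function of $t\bmod T$ and $b(t-n),\dots,b(t-1)$. The upper sum in \eqref{eq:est} equals $s(t)-\tilde A^\tau s(t-\tau)$, so
\begin{align}
\Pi\tilde x(t)=\ell(t)+\big[\Pi A^\tau x(t)+H(t)-\tilde A^\tau H(t-\tau)\big].\label{eq:split}
\end{align}

Fix a rounding map $x\mapsto\bar x$ on $X\oplus\varepsilon\Ball$ with finitely many values and $\|\Pi A(x-\bar x)\|<\gamma$. The state $z(t)$ consists of
\begin{itemize}
\item the recent inputs $q(t-L-n+1),\dots,q(t)$;
\item the old values $b(t-\tau-n),\dots,b(t-\tau-1)$;
\item the rounded measurement $\bar x(t)$;
\item the label of Lemma~\ref{lem:label} at time $t$.
\end{itemize}
One further state serves as $z(-1)$; it indicates that all earlier inputs and residues are zero. The number of states is a constant.

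We show that $z(t-1)$, $x(t)$ and $t\bmod T$ determine $z(t)$. For $t\ge1$, the vector $\Pi(x(t)-A\bar x(t-1))$ differs from $B_+u(t-\tau-1)$ by less than $2\gamma$, by Lemma~\ref{lem:small}. The corrections in $u(t-\tau-1)$ depend on $b(t-\tau-n-1),\dots,b(t-\tau-2)$, which are stored. Subtracting their effect and taking the nearest point of $B_+U_q$ gives $b(t-\tau-1)$ exactly. For $t=0$ this value is zero.

The vectors $p(t)$ and $p(t-\tau)$ are determined by the stored values $q(t-n-1)$ and $b(t-\tau-n-1)$, so the label can be updated. The bracket in \eqref{eq:split} is now known, and its negative is within $R$ of $\ell(t)$. Lemma~\ref{lem:label} gives $\ell(t)$, and hence $\Pi\tilde x(t)$. The lower sum in \eqref{eq:est} is determined by $q(t-L-n),\dots,q(t-1)$. We thus obtain $\tilde x(t)$, $q(t)$ and $z(t)$. Finally, \eqref{eq:law} expresses $u(t)$ through $z(t)$ and $t\bmod T$.
\end{proof}

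The tolerance can be moved from the constraints to the disturbance and the initial state.

\begin{corollary}
Let $(A,B)$ be stabilizable, let $X$ and $U$ contain the origin in their interiors, and fix $\theta\in(0,1)$. Uniformly over $F$ and $D$, a controller with $O(\log\tau)$ bits keeps $x(t)\in X$ and $u(t)\in U$ for all $x(0)\in\theta X_0$ and all disturbances in $\theta D$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to $\theta X$, $\theta U$, $\theta D$, with $\varepsilon$ so small that $\theta X\oplus\varepsilon\Ball\subseteq X$ and $\theta U\oplus\varepsilon\Ball\subseteq U$.
\end{proof}

\section{A Lower Bound for Continuous Controllers}\label{sec:cont}

The controller above is discontinuous and uses a counter. We examine both features on the scalar plant
\begin{align}
x(t+1)=ax(t)+u(t-\tau)+d(t),\qquad x(0)=0,\label{eq:scalar}
\end{align}
with $a>1$, $|d(t)|\le1$ and no input constraint. Normalize by $y=a^{-\tau}\widehat x$ and $v=a^{-\tau}u$, and put $w=ay+v$. Then
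\begin{gather}
y(t)=x(t)+S(t),\quad S(t)=\sum_{i=1}^\tau a^{i-1}v(t-i),\label{eq:S}\\
y(t+1)=w(t)+d(t),\label{eq:y}
\end{gather}
and $x(t+\tau+1)=a^\tau w(t)+\sum_{i=0}^\tau a^id(t+\tau-i)$. The best bound on $|x|$ that any controller can guarantee is therefore $R_\tau=\sum_{i=0}^\tau a^i$, and $v=-ay$ attains it.

For $r>0$, call a controller \emph{$r$-safe} if it guarantees $|x(t)|\le R_\tau+ra^\tau$. Since $R_\tau$ is of order $a^\tau$, the number $r$ is a relative margin. A controller is $r$-safe if and only if it guarantees $|w(t)|\le r$. In that case
\[
|y(t)|\le Y:=1+r,\qquad|v(t)|\le W:=r+aY.
\]
For every $a>1$ and $r>0$, there is $N$ such that $r$-safe $(N,\tau)$-controllers exist for all large $\tau$. To see this, divide \eqref{eq:scalar} by $a^\tau$ and apply Theorem~\ref{thm:main} with $X=[-\frac a{a-1},\frac a{a-1}]$, $U=[-a,a]$ and $\varepsilon=r/2$.

A \emph{continuous controller of order $k$} is given by $z(t)=g_t(z(t-1),x(t))\in\R^k$ and $u(t)=h_t(z(t-1),x(t))$, with $z(-1)$ fixed. The maps $g_t,h_t$ are continuous and may depend arbitrarily on $t$. The buffer implements $v=-ay$ with order $\tau$, and this cannot be improved.

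\begin{theorem}\label{thm:cont}
If $a>1$ and $r\le1/4$, every $r$-safe continuous controller for \eqref{eq:scalar} has order at least $\tau$.
\end{theorem}
\begin{proof}
The state $z(\tau)$ and the numbers
\[
\mu_0=ax(\tau)+u(0),\qquad\mu_j=u(j)\quad(1\le j\le\tau)
\]
are continuous functions of $\mathbf d=(d(0),\dots,d(\tau-1))\in[-1,1]^\tau$. Let $\Delta$ denote the value in the run driven by $\mathbf d$ minus the value in the run driven by $-\mathbf d$. The function $f(\mathbf d)=\max_j|\Delta\mu_j|$ is continuous and even, and $f(0)=0$.

By \eqref{eq:y}, $v(j)=w(j)-aw(j-1)-ad(j-1)$ for $j\ge1$. So $|d(j-1)|=1$ implies
\[
|\Delta u(j)|\ge a^\tau\big(2a-2r(1+a)\big)>1.
\]
Hence $\Omega=\{\mathbf d\mid f(\mathbf d)<1\}$ is a bounded, open, symmetric neighborhood of $0$ in $\R^\tau$, and $f=1$ on $\partial\Omega$. The Borsuk--Ulam theorem \cite[\S4]{deimling} states that a continuous map from the boundary of such a set to $\R^k$, with $k<\tau$, identifies two antipodal points. If the order is less than $\tau$, we thus find $\mathbf d$ with $f(\mathbf d)=1$ and $\Delta z(\tau)=0$.

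For $0\le j\le\tau$, continue the first run with $d(\tau+j)=-\Delta\mu_j/2$ and the second with $d(\tau+j)=\Delta\mu_j/2$. By induction, $x$, $z$ and $u$ agree in the two runs at times $\tau+1,\dots,2\tau+1$. At these times, $|\Delta y|=|\Delta w|/a\le2r/a$. Now \eqref{eq:y} gives, for every $j$,
\[
|\Delta\mu_j|=|\Delta y(\tau+j+1)-\Delta w(\tau+j)|\le\frac{2r}a+2r<1.
\]
This contradicts $f(\mathbf d)=1$.
\end{proof}

\section{Controllers without a Counter}\label{sec:perron}

We now ask when \eqref{eq:scalar} has $r$-safe $(N,1)$-controllers with $N$ independent of $\tau$. The \emph{level} of a controller state $z$ is its normalized output $a^{-\tau}h(z)$. A controller is \emph{exact} if $\widehat x(t)$ is a function of $(z(t-1),x(t))$ along its closed-loop trajectories. The prediction is the quantity that determines the admissible inputs in \cite{lyo}.

A \emph{weak Perron number} is a real algebraic integer that is at least as large as the modulus of each of its conjugates. Examples are $2$, $\sqrt2$ and the golden ratio. The number $3/2$ is not one.

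\begin{theorem}\label{thm:perron}
Fix $a>1$ and $r>0$, and consider \eqref{eq:scalar}.
\begin{enumerate}
\item[(i)] If $a$ is a weak Perron number, there are $N$ and a finite set $V$ such that, for every $\tau\ge1$, there is an exact $r$-safe $(N,1)$-controller with levels in $V$.
\item[(ii)] If, for some $N$, there are $r$-safe $(N,1)$-controllers for infinitely many $\tau$, then $a$ is algebraic.
\item[(iii)] If the controllers in (ii) are exact and have their levels in one finite set, then $a$ is a weak Perron number.
\end{enumerate}
\end{theorem}

For (i), we replace the lattices by tilings. We use the following consequence of \cite[Theorems~1.2 and~1.3]{thurston}, which build on \cite{lind}. If $a>1$ is a weak Perron number, there are finitely many lengths $l_i>0$ and integers $k_{ij}\ge0$ with $al_i=\sum_jk_{ij}l_j$. The $l_i$ are the lengths in a Markov partition of an interval map with slopes $\pm a$.

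\begin{proof}[Proof of (i)]
Scale the lengths so that $l_i\le r$. Consider tilings of $\R$ by intervals, each of which has a type $i$ and length $l_i$. Their endpoints are called vertices. Let $\omega$ dilate a tiling by $a$ and cut each dilated tile of type $i$, in a fixed order, into $k_{ij}$ tiles of each type $j$.

Start from a tiling $\mathcal T(-\tau-1)$ with a vertex at $0$, and set
\[
\mathcal T(t+1)=\omega\mathcal T(t)+v(t).
\]
Here $v(t)=0$ for $t<0$. For $t\ge0$, let $-v(t)$ be the largest vertex of $\omega\mathcal T(t)$ not exceeding $ay(t)$. Then $0\le w(t)<r$, so this law is $r$-safe. Every $\mathcal T(t)$ has a vertex at $0$.

Put $L=W/(a-1)$, and let the patch $P(t)$ consist of the tiles of $\mathcal T(t)$ that meet $[-L,L]$. The patches range over a finite set independent of $\tau$. The patch $\omega P(t)$ contains all tiles of $\omega\mathcal T(t)$ that meet $[-aL,aL]$, and $aL=L+W$. Consequently $v(t)$ lies in a finite set $V$ independent of $\tau$, and for $t\ge0$ it is determined by $P(t)$ and $y(t)$. Also, $P(t+1)$ is determined by $P(t)$ and $v(t)$.

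Let $\sigma(t)=\sum_{i=1}^{\tau+1}a^{i-1}v(t-i)$. Then
\[
\mathcal T(t)=\omega^{\tau+1}\mathcal T(t-\tau-1)+\sigma(t),\qquad|\sigma(t)|\le a^{\tau+1}L,
\]
so $-\sigma(t)$ is a vertex of $\omega^{\tau+1}P(t-\tau-1)$. By \eqref{eq:S},
\begin{align}
\sigma(t)+x(t)=a^\tau v(t-\tau-1)+y(t).\label{eq:sigma}
\end{align}
For each possible patch $P$, join two distinct vertices of $\omega^{\tau+1}P$ if their difference is within $2Y$ of $a^\tau(v-v')$ for some $v,v'\in V$. This graph has degree at most $|V|^2(1+4Y/\min_il_i)$. It therefore has a proper coloring with a number of colors independent of $\tau$.

Let $z(t-1)$ consist of $P(t)$, $P(t-\tau-1)$, the color of $-\sigma(t)$, and $v(t-1)$. Given $x(t)$, only one vertex $-\sigma$ of that color has $\sigma+x(t)$ within $Y$ of $a^\tau V$. By \eqref{eq:sigma}, this identifies $\sigma(t)$. For large $\tau$, the points of $a^\tau V$ are more than $2Y$ apart, so \eqref{eq:sigma} also gives $v(t-\tau-1)$ and $y(t)$ exactly. From these we obtain $v(t)$, the two new patches, and $\sigma(t+1)=a(y(t)-x(t))+v(t)$, and hence $z(t)$. For the finitely many remaining delays, store $P(t)$ and the last $\tau$ levels.
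\end{proof}

The other two parts use a limit of the given controllers. Number their states $1,\dots,N$, and give level $0$ to states that are never visited at times $t\ge0$. All levels then lie in $[-W,W]$. Pass to a sequence of delays along which the level of each state converges, and let $V$ be the set of limits. In case (iii), we may assume that the levels do not depend on $\tau$.

A \emph{history} is a finite sequence $\mathbf d=(d(0),\dots,d(t-1))$ in $[-1,1]$, of length $|\mathbf d|=t\ge0$. Each controller maps histories to states by $\mathbf d\mapsto z(t)$. By Tychonoff's theorem, these maps have a cluster point $\zeta$. That is, on every finite set of histories, $\zeta$ agrees with the controller for infinitely many $\tau$. Let $v(\mathbf d)$ be the limit level of $\zeta(\mathbf d)$. Writing $v(i)$ for its value on the prefix of length $i$, put
\[
e(\mathbf d)=\sum_{i<t}a^{t-1-i}d(i),\qquad s(\mathbf d)=\sum_{i<t}a^{t-1-i}v(i).
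\]
For each controller, the corresponding sums add up to $y(t)$, by \eqref{eq:y}. Passing to the limit gives
\begin{align}
y(\mathbf d):=e(\mathbf d)+s(\mathbf d)\in[-Y,Y].\label{eq:track}
\end{align}

\begin{proof}[Proof of (ii)]
We first show that $s$ takes $O(a^t)$ values on the histories of length $t$. Suppose that two such histories have $\zeta(\mathbf d)=\zeta(\mathbf d')$ and $|e(\mathbf d)-e(\mathbf d')|\le2/a$. Take a controller with $\tau>t$ that agrees with $\zeta$ on both histories and their prefixes. Up to time $\tau$ no input reaches the plant, so $x=e$. Choose the next disturbances so that $x(t+1)$ is the same in both runs, and use zero disturbances afterwards. The controller then issues the same levels in both runs at times $t,\dots,\tau$. Thus the two values of $y(\tau)$ differ by $a^{\tau-t}$ times the difference of this controller's sums $s$ at time $t$. The latter difference is at most $2Ya^{t-\tau}$ in modulus, and letting $\tau\to\infty$ gives $s(\mathbf d)=s(\mathbf d')$. Since $|e|\le a^t/(a-1)$ and $\zeta$ has at most $N$ values, the count follows.

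Suppose that $a$ is transcendental. Choose a basis of the $\Q(a)$-span of $V$ in which every element of $V$ has coordinates in the polynomial ring $\Z[a]$, say of degree less than $k$. The coordinates of $s(\mathbf d)$ are then polynomials with uniformly bounded coefficients, because each coefficient is a sum of at most $k$ coefficients of levels. Write
\[
s(\mathbf d)=a^k\varphi(\mathbf d)+\psi(\mathbf d),
\]
where $\psi$ collects the terms of degree less than $k$. The real numbers $\psi(\mathbf d)$ are uniformly bounded. For a one-step extension of $\mathbf d$, the new sum is $as(\mathbf d)+v(\mathbf d)$, and its terms of degree greater than $k$ add up to $a^{k+1}\varphi(\mathbf d)$. So the value of $\varphi$ on the extension determines its \emph{parent} $\varphi(\mathbf d)$.

For each value $\phi$ taken at length $t$, let
\[
E_t(\phi)=\{e(\mathbf d)\mid|\mathbf d|=t,\ \varphi(\mathbf d)=\phi\}.
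\]
By \eqref{eq:track}, these sets have diameters bounded by some $\Gamma>0$. Let $m_t$ be the sum of their outer Lebesgue measures $|E_t(\phi)|$. The count above gives $m_t=O(a^t)$.

On the other hand, let $E=E_t(\phi)$. The sets $E_{t+1}(\phi')$ for which $\phi'$ has parent $\phi$ cover $aE\oplus[-1,1]$. This set contains $aE-1$ and, to the right of it, the interval $(a\sup E-1,a\sup E+1)$. Its measure is therefore at least $a|E|+2\ge(a+2/\Gamma)|E|$. Parents are unique, so $m_{t+1}\ge(a+2/\Gamma)m_t$. Since $m_1\ge2$, this contradicts $m_t=O(a^t)$.
\end{proof}

\begin{proof}[Proof of (iii)]
By (ii), $a$ is algebraic. Suppose that it is not a weak Perron number. Then $\Q(a)$ has an absolute value $|\cdot|_*$ with $a_*:=|a|_*>a$. Indeed, either some conjugate of $a$ has larger modulus, or $a$ is not an algebraic integer. In the latter case some non-Archimedean absolute value of $a$ exceeds one, and we take a large power of that absolute value.

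Equip the $\Q(a)$-span of $V$ with the associated maximum norm $\|\cdot\|_*$ in some basis, and let $\mathcal V$ be its completion. Put $G_*=\max_{v\in V}\|v\|_*/(a_*-1)$ and $c_a=1/(a-1)$.

A \emph{future} is a sequence $f=(f_i)_{i\ge0}$ with $\sup_i|f_i|<1$. Given a history $\mathbf d$ and a future $f$, let $v_i=v(\mathbf d,f_0,\dots,f_{i-1})$. The series $\sum_{i\ge0}a^{-i-1}v_i$ converges both in $\R$ and in $\mathcal V$. Denote its two sums by $\xi(\mathbf d,f)$ and $\theta(\mathbf d,f)$. The terms with $i\ge k$ contribute at most $G_*a_*^{-k}$ in $\mathcal V$. By \eqref{eq:track},
\begin{align}
\xi(\mathbf d,f)=-y(\mathbf d)-\sum_{i\ge0}a^{-i-1}f_i.\label{eq:xi}
\end{align}
Let $\mathcal Z(\mathbf d)\subseteq\R\times\mathcal V$ be the set of pairs $(\xi,\theta)$ obtained from all futures, and let $\mathcal Z=\bigcup_{\mathbf d}\mathcal Z(\mathbf d)$. A \emph{fiber} is the set of points with a given $\xi$.

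\emph{Step 1: the fibers of $\mathcal Z$ have at most $N'=N(2Y+c_a)$ points.}
Consider one of the exact controllers and a time $t\ge1$. Varying $d(t-1)$ changes neither $z(t-1)$ nor $S(t)$, while $x(t)$ sweeps an interval of length $2$ inside $-S(t)+[-Y,Y]$. By exactness, intervals with the same state and different values of $S$ are disjoint. So, over all times $t\ge1$ and all runs, at most $N'$ values of $S$ lie within $Y+c_a$ of any given number.

Take finitely many distinct points $(\xi,\theta_j)\in\mathcal Z$, generated by $(\mathbf d_j,f^j)$. Choose $k$ such that the $\theta_j$ are more than $4G_*a_*^{-k}$ apart. Take a controller with $\tau>k$ that agrees with $\zeta$ along each $(\mathbf d_j,f^j)$ up to time $|\mathbf d_j|+k$. Run it on these sequences and let $S_j=S(|\mathbf d_j|+\tau)$. Then $\|a^{-\tau}S_j-\theta_j\|_*\le2G_*a_*^{-k}$, so the $S_j$ are distinct. By \eqref{eq:y} and \eqref{eq:xi},
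\[
S_j-a^\tau\xi=y(|\mathbf d_j|+\tau)+\sum_{i\ge\tau}a^{\tau-i-1}f^j_i,
\]
which has modulus at most $Y+c_a$. Hence there are at most $N'$ points.

\emph{Step 2: if $(\xi,\theta)\in\mathcal Z(\mathbf d)$, then for all $\xi'$ near $\xi$ there is $(\xi',\theta')\in\mathcal Z(\mathbf d)$ with $\|\theta'-\theta\|_*=o(|\xi'-\xi|)$.}
Let $f$ generate $(\xi,\theta)$, and put $\mu=1-\sup_i|f_i|$. By adding a common number of modulus less than $\mu$ to all $f_i$ with $i\ge k$, we reach any $\xi'$ with $|\xi'-\xi|<\mu c_aa^{-k}$. This changes $\theta$ by at most $2G_*a_*^{-k}$. For $\xi'\ne\xi$, take the largest admissible $k$ and use $a_*>a$.

\emph{Step 3: after some history, $\theta$ does not depend on the future.}
Let $\varnothing$ be the empty history. Choose a fiber of $\mathcal Z(\varnothing)$ of maximal size, with points $(\xi_0,\theta_j)$, and disjoint open balls $O_j$ around the $\theta_j$. By Step~2, there is an open interval $I\ni\xi_0$ over which every fiber meets every $O_j$. By maximality, it meets $O_j$ in exactly one point $\Theta_j(\xi)$. Applying Step~2 at $(\xi,\Theta_1(\xi))$ gives
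\[
\|\Theta_1(\xi')-\Theta_1(\xi)\|_*=o(|\xi'-\xi|)\quad\text{for each }\xi\in I.
\]
Thus the real function $\|\Theta_1(\xi)-\theta_1\|_*$ has derivative zero throughout $I$, and $\Theta_1\equiv\theta_1$.

Let $\mathbf d_0$ be a long prefix of a future that generates $(\xi_0,\theta_1)$. Every future beginning with $\mathbf d_0$ generates a point of $I\times O_1$, and hence has $\theta=\theta_1$. Let $\mathcal H$ be the set of histories that extend $\mathbf d_0$ and have entries in $(-1,1)$. Splitting the series at time $|\mathbf d|$, we obtain
\begin{align}
\theta(\mathbf d,f)=a^{|\mathbf d|}\theta_1-s(\mathbf d)\label{eq:const}
\end{align}
for all $\mathbf d\in\mathcal H$ and all futures $f$.

\emph{Step 4: contradiction.}
By \eqref{eq:xi} and \eqref{eq:const}, for $\mathbf d\in\mathcal H$ the set $\mathcal Z(\mathbf d)$ is the product of an interval of length $2c_a$ in $[-Y-c_a,Y+c_a]$ with a single point of $\mathcal V$. By Step~1, at most $N'(Y+c_a)/c_a$ different points occur. By \eqref{eq:const}, $s$ takes at most this many values on the histories in $\mathcal H$ of any given length. By \eqref{eq:track}, the corresponding values of $e$ lie in a bounded number of intervals of length $2Y$. But these values fill an interval whose length tends to infinity with the length of the histories.
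\end{proof}

\section{Examples}
We give two explicit controllers for \eqref{eq:scalar} with $r=1/4$. In both cases, Theorem~\ref{thm:cont} shows that a continuous controller needs $\tau$ real state variables.

\subsection{A Three-Bit Predictor}
Let $a=2$ and $\tau\ge3$. Keep a residue $\sigma(t)\in\{0,\dots,7\}$, with $\sigma(0)=0$. At time $t$, let $y'$ be the number in $[-2,2)$ that is congruent to $x(t)+\sigma(t)/2$ modulo $4$. Let $k(t)$ be an integer nearest to $-4y'$, and set
\[
u(t)=2^{\tau-1}k(t),\qquad\sigma(t+1)=(2\sigma(t)+k(t))\bmod8.
\]
Then $2S(t)\equiv\sigma(t)\pmod8$. If $|y(t)|\le5/4$, it follows that $y'=y(t)$, so $|w(t)|\le1/4$ and $|y(t+1)|\le5/4$. The controller is therefore exact and $\frac14$-safe. Apart from its output register, it stores three bits for every delay.

\subsection{The Pole $3/2$}
The numerical example in \cite{lyo} has the pole $a=3/2$. By Theorem~\ref{thm:perron}(iii), exact $r$-safe controllers with a fixed set of levels cannot have bounded total memory for this pole. With a counter, the construction of Section~\ref{sec:main} takes a simple form.

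Let $T=\tau\ge9$ and $\delta=1/4$ in \eqref{eq:lattice}. Let $v(t)$ be a point of $\Lambda_{t+1}$ nearest to $-ay(t)$. Then $|w|\le1/4$, $|y|\le5/4$ and $|v|\le17/8$, so $v(t)$ is one of at most $17$ lattice points. With $p(t)=v(t-1)$ we have $\ell(t)=S(t)$, which is within $5/4$ of $-x(t)$. Lemma~\ref{lem:label} applies with $C=17/8$, $R=5/4$, $G=2$ and $M=64$.

To recover $p(t-\tau)$, store $a^{-\tau}x(t-1)\in[-13/4,13/4]$ rounded to a multiple of $1/8$, which takes $53$ values. The identity
\[
a^{-\tau}\big(x(t)-ax(t-1)\big)=p(t-\tau)+a^{-\tau}d(t-1)
\]
then gives $p(t-\tau)$ with error at most $3/32+a^{-9}<1/8$. This is less than half the lattice spacing, so $p(t-\tau)$ is determined. The controller has at most $64^2\cdot53\cdot17<2^{22}$ states. Thus $22$ bits and a counter modulo $\tau$ suffice for every $\tau\ge9$.

\section{Conclusions}
For stabilizable linear systems started with no pending inputs, the input buffer of a safety controller can be replaced by a counter and a constant number of bits, at an arbitrarily small fixed cost in the constraints. For scalar plants with a pole $a>1$ and a small margin, continuous controllers admit no saving, and the need for the counter depends on the arithmetic of the pole.

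Two gaps remain. For transcendental poles we have shown that the memory is unbounded, but not that it must grow like $\log\tau$. For algebraic poles that are not weak Perron numbers, our lower bound covers only exact controllers with fixed levels. The constructions also use an exact model of the plant and the delay, and their sensitivity to modeling errors is yet to be studied.

\end{document}
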